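\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat\phi}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Convergence and Boundary Behaviour of the Martingale Posterior for Log-concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior for a log-concave density is obtained by repeatedly drawing a point from the nonparametric maximum likelihood estimate (NPMLE) and refitting. Cui and Walker introduced this scheme and proved convergence of the log-density under a compactness assumption. We show that the NPMLEs violate that assumption with probability one, and that they converge nevertheless. For every data set and in every dimension, they converge almost surely in Hellinger distance at a polynomial rate. On the real line we determine exactly where the log-density converges uniformly: on the subsets of the range of the data that stay away from its two end points. In particular, the support never shrinks. At the end points the log-density diverges like $-\log n$, up to a factor of $\log\log n$. Every posterior draw is H\"older continuous on the whole line, and the densities converge to it uniformly at a polynomial rate.
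\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper establishes in what sense the martingale posterior for a log-concave density exists. A martingale posterior \cite{FHW} is built by imputing the unobserved $X_{N+1:\infty}$, one point at a time, from a sequence of predictive distributions. Cui and Walker \cite{CW} take these predictives to be log-concave NPMLEs. If $\hf_n=\exp\hp_n$ is the NPMLE based on $X_{1:n}$, they draw $X_{n+1}$ from $\hf_n$ and refit. The posterior is meant to be the law of the limit of $\hf_n$.

Write $F_n$ for the empirical distribution and $\hF_n$ for the fitted one. The basic tool is the inequality
\begin{equation}\label{eq:key}
\int\Delta\,dF_n\le\int\Delta\,d\hF_n
\end{equation}
of \cite{DR}, valid when $\hp_n+\lambda\Delta$ is concave for some $\lambda>0$. It is shown in \cite{CW} that \eqref{eq:key} makes $L_n(\phi)=\int\phi\,dF_n-\int e^{\phi}$ a submartingale for each continuous concave $\phi$. The main result there, Theorem~3, concerns a set $\Phi$ of continuous concave functions on the range $[X_{(1)},X_{(N)}]$ of the data. If $\Phi$ is compact in the sup metric and the limit of $L_n$ has a unique maximizer, then the maximizers of $L_n$ over $\Phi$ converge almost surely. These maximizers are the NPMLEs of the algorithm only while the latter stay in $\Phi$. Compactness excludes by assumption the two ways in which the scheme could degenerate. The fits could concentrate on a point, or they could abandon part of the range of the data. Both need to be ruled out, because refitting reduces spread on average.

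Our aim is to analyse the algorithm itself, with no assumptions. In every dimension we prove that $\hf_n$ converges to a log-concave density $f_\infty$, with a rate that is uniform over data sets (Theorem~\ref{thm:hell}). We also prove that $\hp_n\to-\infty$ at each vertex of the convex hull of the data (Theorem~\ref{thm:vertex}). Thus the NPMLEs almost surely leave every compact $\Phi$ for good. Our main result, Theorem~\ref{thm:main}, is for the real line: almost surely,
\[
\{x:f_\infty(x)>0\}=(X_{(1)},X_{(N)}),
\]
and $\hp_n$ converges uniformly on every compact subset of this interval. The convergence is not uniform on any set whose closure contains an end point. Theorem~\ref{thm:ends} gives rates at the end points, and a polynomial rate for $\sup_{\R}|\hf_n-f_\infty|$.

Convergence results are available for several other predictive rules that are not martingales. These include rules driven by the sample mean and variance \cite{GLPR}, and almost conditionally identically distributed sequences \cite{BC}. For kernel density estimates, \cite{HCSRS} obtain uniform convergence and compact support of the limit. Those analyses work with an explicit update or a bound on its drift, and the NPMLE has no explicit update. Barzilai and Shamir \cite{BS} study maximum likelihood on accumulating synthetic data in smooth parametric models with a common support. They also show that consistency of the estimator does not by itself prevent collapse. For independent data, the tails of the log-concave NPMLE are studied in \cite{RD}.

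Section~\ref{sec:mp} describes the algorithm and contains all the proofs, ending with asymptotic exchangeability. Section~\ref{sec:illus} illustrates what the results mean for posterior inference, and Section~\ref{sec:disc} lists what remains open.

\section{The martingale posterior distribution}
\label{sec:mp}

Fix data $X_1,\dots,X_N\in\R^d$ whose convex hull $K$ has non-empty interior. Ties are allowed. The NPMLE $\hf_n$ maximizes $\sum_{i\le n}\log f(X_i)$ over upper semicontinuous log-concave densities $f$. We use the following known facts. Part (a) is from \cite[Theorems 2.1 and 2.2]{DR} for $d=1$, and from \cite{CSS,DSS} in general. Part (b) is from \cite[Proposition 2]{CS} and \cite[Theorem 2.1]{SHD}.

\begin{theorem}\label{thm:known}
(a) For a sample with convex hull $K$, the NPMLE exists, is unique, and commutes with invertible affine maps. The function $\hp_n$ is continuous on $K$, with finitely many affine pieces, and equals $-\infty$ off $K$. Inequality \eqref{eq:key} holds for every continuous $\Delta:K\to\R$ such that $\hp_n+\lambda\Delta$ is concave for some $\lambda>0$.

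(b) If log-concave densities converge in $L^1$, the limit has an upper semicontinuous log-concave version $f$. The convergence is uniform on every closed set of continuity points of $f$.
\end{theorem}

\subsection{Algorithm}

For $n=N,N+1,\dots$, the algorithm of \cite{CW} computes $\hf_n$ from $X_{1:n}$ and draws
\[
X_{n+1}\mid\cF_n\sim\hf_n,\qquad \cF_n=\sigma(X_{1:n}).
\]
All probabilities refer to these draws, the data being fixed. Every new point falls in $K$, so the convex hull never changes. For a continuous convex $g$, \eqref{eq:key} gives
\begin{equation}\label{eq:cx}
\int g\,d\hF_n\le\int g\,dF_n,\qquad\text{and hence}\qquad
\E\Big[\int g\,dF_{n+1}\,\Big|\,\cF_n\Big]\le\int g\,dF_n .
\end{equation}
This is the observation behind Lemma~1 of \cite{CW}. We shall also use Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

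Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ be the squared Hellinger distance, let $|\cdot|$ applied to a set denote its volume, and put
\[
\rho_n=n^{d/(d+2)}\log n .
\]
The letter $C$ denotes constants that depend only on $d$. In almost sure statements, the constants implied by $O(\cdot)$ may be random.

\subsection{Theory in any dimension}

We begin by covering all possible fits with a small family of densities. Bounding likelihood ratios through such a family is a standard device \cite{WS}, and polytope approximation has been applied to the log-concave NPMLE in \cite{CDSS}. We need the theorem of Bronshteyn and Ivanov \cite{BI}: for $0<\epsilon\le1$, a convex body in the unit ball of $\R^{d+1}$ is within Hausdorff distance $\epsilon$ of a polytope with at most $C\epsilon^{-d/2}$ vertices.

\begin{lemma}[Envelopes for the NPMLE]\label{lem:env}
For $m\ge N$ we have $\hf_m\le m^C/|K|$. For each $n\ge N$ there is a non-random set $\mathcal U_n$ of at most $e^{C\rho_n}$ probability densities with the following property. Whenever $n\le m\le2n$, there is $u\in\mathcal U_n$ with $\hf_m\le e^{C\rho_n/n}u$.
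\end{lemma}

\begin{proof}
By affine equivariance and John's theorem, assume that $|K|=1$ and that $K$ lies in the ball of radius $C$ about the origin. Let $M\ge0$ be the maximum of $\hp_m$, attained at $x^*$. Comparison with the uniform density gives $\sum_{i\le m}\hp_m(X_i)\ge0$. The minimum of $\hp_m$ on $K$ is attained at a vertex, which is a data point, so it is at least $-(m-1)M$. If $M\ge1$, concavity gives $\hp_m\ge M-1$ on $x^*+(K-x^*)/(mM)$. Hence $e^{M-1}\le(mM)^d$, and $M\le C\log m$.

Now let $n\le m\le 2n$ and consider the convex body
\[
T=\{(x,t):x\in K,\ -\log n\le t\le\hp_m(x)\}\subset\R^{d+1}.
\]
We have $\int_Te^t\,dx\,dt=\int(\hf_m-1/n)_+\in[1/2,1]$. So $|T|\ge n^{-C}$, and $T$ lies within distance $C\log n$ of the origin. John's theorem gives a point $z$ and a centred ellipsoid $\mathcal E$ with $z+\mathcal E\subset T\subset z+(d+1)\mathcal E$. By the bounds on volume and diameter, $\mathcal E$ contains the centred ball of radius $n^{-C}$.

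Put $T_s=z+(1+s)(T-z)$ and $\epsilon=n^{-2/(d+2)}$. Apply the polytope theorem in coordinates in which $\mathcal E$ is a ball, and dilate slightly about $z$. This gives a polytope between $T$ and $T_\epsilon$ with at most $C\epsilon^{-d/2}$ vertices. Take a fixed cubic grid with cells of diameter $\epsilon n^{-C}$, and replace each vertex by the corners of a cell containing it. The convex hull $Q$ of these corners satisfies
\[
T\subset Q\subset T_\epsilon+\epsilon\mathcal E\subset T_{2\epsilon}.
\]
Its vertices come from a fixed set of at most $n^C$ points. Therefore at most $\exp(C\epsilon^{-d/2}\log n)=e^{C\rho_n}$ polytopes $Q$ can arise.

The function $w_Q(x)=n^{-1}\one_K(x)+\int\one_Q(x,t)e^t\,dt$ dominates $\hf_m$. With $t_z$ the last coordinate of $z$,
\[
\int w_Q\le\frac1n+(1+2\epsilon)^{d+1}\int_Te^{t+2\epsilon(t-t_z)}\,dx\,dt\le e^{C\epsilon\log n}=e^{C\rho_n/n}.
\]
Let $\mathcal U_n$ consist of the densities $w_Q/\int w_Q$.
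\end{proof}

\begin{theorem}[Existence of the posterior]\label{thm:hell}
For all $n\ge N$ and $t>0$,
\begin{equation}\label{eq:tail}
\Prob\Big(\sup_{m\ge n}h^2(\hf_m,\hf_n)>\frac{C(\rho_n+t)}{n}\,\Big|\,\cF_n\Big)\le e^{-t}.
\end{equation}
There is a random upper semicontinuous log-concave density $f_\infty=\exp\phi_\infty$ such that, almost surely,
\[
h^2(\hf_n,f_\infty)=O(\rho_n/n),\qquad \sup_n\|\hf_n\|_\infty<\infty,\qquad
\sup_S|\hp_n-\phi_\infty|=O\big((\rho_n/n)^{1/(d+2)}\big),
\]
the last for every compact subset $S$ of the interior of $\{f_\infty>0\}$.
\end{theorem}

\begin{proof}
Let $n\le m\le2n$. Since $\hf_i$ has at least the likelihood of $\hf_{i-1}$ on $X_{1:i}$, induction gives
\[
\sum_{i\le m}\hp_m(X_i)\ge\sum_{i\le n}\hp_n(X_i)+\sum_{i=n+1}^m\hp_{i-1}(X_i).
\]
Rearrange, and apply \eqref{eq:key} with $\Delta=\hp_m-\hp_n$:
\[
\sum_{i=n+1}^m\log\frac{\hf_m(X_i)}{\hf_{i-1}(X_i)}
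\ge n\int(\hp_n-\hp_m)\,dF_n\ge n\int(\hp_n-\hp_m)\,d\hF_n\ge n\,h^2(\hf_n,\hf_m).
\]
By Lemma~\ref{lem:env}, the left side is at most $C\rho_n+\max_{u\in\mathcal U_n}\log\prod_{i=n+1}^m\{u(X_i)/\hf_{i-1}(X_i)\}$. Each of these products is a supermartingale in $m$. Ville's inequality and a union bound give
\[
\Prob\Big(\max_{n\le m\le2n}n\,h^2(\hf_n,\hf_m)>C\rho_n+t\,\Big|\,\cF_n\Big)\le e^{-t}.
\]
Use this with $(2^jn,\,t+j+1)$ in place of $(n,t)$, for $j\ge0$. Outside an event of conditional probability at most $e^{-t}$,
\[
\sup_{m\ge n}h(\hf_n,\hf_m)\le\sum_{j\ge0}\Big(\frac{C\rho_{2^jn}+t+j+1}{2^jn}\Big)^{1/2}\le C\Big(\frac{\rho_n+t}{n}\Big)^{1/2}.
\]
This proves \eqref{eq:tail}. Taking $t=2\log n$, the Borel--Cantelli lemma shows that $(\hf_n)$ is almost surely Cauchy for $h$, with the stated rate. Its limit is a density, and Theorem~\ref{thm:known}(b) applies.

Fix a closed ball $B$ in the interior of $\{f_\infty>0\}$. By uniform convergence on $B$, and positivity of each $\hf_n$ on $K$, there is a random $c>0$ with
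\begin{equation}\label{eq:ball}
\hf_n\ge c\quad\text{on $B$, for all }n\ge N.
\end{equation}
For any $y$ we then have $\hf_n\ge(c\hf_n(y))^{1/2}$ on $(y+B)/2$. Since $\hf_n$ integrates to one, this bounds $\hf_n(y)$ uniformly in $n$ and $y$.

Finally, the concave functions $\hp_n$ converge uniformly to $\phi_\infty$ on a neighbourhood of $S$. They are therefore uniformly bounded and uniformly Lipschitz on a smaller one. If $\delta_n=\sup_S|\hp_n-\phi_\infty|$, then for large $n$ the difference is at least $\delta_n/2$ on a ball of radius proportional to $\delta_n$. Hence $\delta_n^{d+2}=O(h^2(\hf_n,f_\infty))$.
\end{proof}

We write $F_\infty$ for the distribution with density $f_\infty$. The next result shows that no compact set of log-densities can contain the sequence $(\hp_n)$.

\begin{theorem}[Divergence at the vertices]\label{thm:vertex}
Almost surely, $f_\infty(v)=0$ and $\hp_n(v)\to-\infty$ at every vertex $v$ of $K$.
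\end{theorem}

\begin{proof}
Choose an affine function $\ell$ with $\ell(v)=0$ and $0<\ell\le1$ on $K\setminus\{v\}$. As $K$ is a polytope, $|\{y\in K:\ell(y)\le x\}|$ is at most a constant times $x^d$. For $N\le n\le\infty$ put $H_n(x)=\int(x-\ell)_+\,dF_n$, and let
\[
U=\inf_{0<x\le1}x^{-d-1}H_\infty(x)\in[0,1].
\]
By \eqref{eq:cx} and bounded convergence, $\E[H_\infty(x)\mid\cF_n]\le H_n(x)$ for each $x$. Since $H_n$ is continuous, $\E[U\mid\cF_n]\le\inf_{0<x\le1}x^{-d-1}H_n(x)$. Let $Z_n$ be the smallest positive value among $\ell(X_1),\dots,\ell(X_n)$. At most $N$ points equal $v$, so the choice $x=Z_n$ gives
\begin{equation}\label{eq:U}
\E[U\mid\cF_n]\le\frac{N}{nZ_n^d}.
\end{equation}

The variables $V_i=\hF_{i-1}\{y:\ell(y)\le\ell(X_i)\}$, $i>N$, are independent and uniform on $[0,1]$. Because the $\hf_n$ are uniformly bounded, there is a random $c'>0$ with $Z_n^d\ge c'\min_{N<i\le n}V_i$ for all $n>N$. For any $s>0$, the event that $n\min_{N<i\le n}V_i>s$ infinitely often has probability at least $\lim_n(1-s/n)^{n-N}=e^{-s}$. By the Hewitt--Savage law it has probability one. Hence $\limsup_n nZ_n^d=\infty$. The left side of \eqref{eq:U} converges almost surely to $U$, so $U=0$.

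Suppose now that $f_\infty(v)>0$, or that $\limsup_n\hf_n(v)>0$. By \eqref{eq:ball} and log-concavity, $f_\infty$ is then bounded away from zero on the interior of the convex hull of $v$ and $B$. Shrinking this set towards $v$ by the factor $x/2$ shows that $H_\infty(x)$ is at least a positive constant times $x^{d+1}$. This contradicts $U=0$.
\end{proof}

\subsection{Theory on the real line}

From here until Section~\ref{sec:exch} we take $d=1$. By equivariance, we assume in the proofs that $K=[0,1]$. Theorem~\ref{thm:vertex} says that the fit at $0$ tends to zero. It leaves open the possibility that the fit tends to zero on a whole interval $[0,x]$. To exclude this, we show that the single observation at $0$ keeps $\hp_n(0)$ from falling much faster than $-\log n$.

For $0<x\le1$ define
\begin{align*}
S_m(x)&=\sum_{i\le m}\one\{X_i\le x\},& G_m(x)&=\sum_{i\le m}(1-X_i/x)_+,\\
p_m(x)&=\hF_m(x),& q_m(x)&=\int(1-y/x)_+\,d\hF_m(y).
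\end{align*}
The observation at $0$ and \eqref{eq:cx} give
\begin{equation}\label{eq:G}
G_m(x)\ge1,\qquad i\,q_i(x)\le G_i(x)\le G_m(x)\quad(N\le i\le m).
\end{equation}
Let $J(z)=\int_0^1(1-u)e^{zu}\,du$. Integration by parts gives $\int_0^1e^{zu}\,du=1+zJ(z)$. The function $J$ is increasing with $J(0)=1/2$. Also $(\log J)'$ is the mean of a density on $[0,1]$, is increasing, and equals $1/3$ at $0$. Thus
\begin{equation}\label{eq:J}
1/3\le(\log J)'(z)\le1\qquad(z\ge0).
\end{equation}

The following lemma uses the classical sign-change argument of reliability theory \cite{BP}. Recall that the survival function of a log-concave density is log-concave; see \cite[Lemma 3.5]{SHD}.

\begin{lemma}[Comparison with exponential functions]\label{lem:comp}
(a) Let $g$ be positive, continuous and log-concave on $[0,1]$, and let $z\ge0$. If $\int_0^1(1-u)g(u)\,du\le g(0)J(z)$, then $\int_0^1g(u)\,du\le(z+2)\int_0^1(1-u)g(u)\,du$.

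(b) If $Y\ge0$ has a log-concave density and mean $\mu$, then $\E e^{-bY}\le1/(1+b\mu)$ for $b>0$.
\end{lemma}

\begin{proof}
(a) Let $g_0(u)=ce^{zu}$, with $c\le g(0)$ chosen so that $\int(1-u)(g-g_0)=0$. The function $\log(g/g_0)$ is concave and non-negative at $0$. So there is $u_0\in[0,1]$ with $(u_0-u)(g-g_0)\ge0$ on $[0,1]$. If $u_0=1$, then $g=g_0$. Otherwise $(1-u_0)\int(g-g_0)=-\int(u_0-u)(g-g_0)\le0$. In both cases $\int g\le c(1+zJ(z))\le(z+2)cJ(z)$.

(b) By log-concavity, $\Prob(Y>y)-e^{-y/\mu}$ is first non-negative and then non-positive on $[0,\infty)$. Its integral is zero, so its integral against $e^{-by}$ is non-negative. Now use $\E e^{-bY}=1-b\int_0^\infty e^{-by}\Prob(Y>y)\,dy$.
\end{proof}

\begin{lemma}[An exponential inequality]\label{lem:exp}
Fix $x\in(0,1]$, $b>0$ and $r\ge2N$. With probability at least $1-e^{-b/2}$,
\begin{equation}\label{eq:exp}
\frac{S_m(x)}{r+b}\le G_m(x)+\frac1r\sum_{i=N}^{m-1}\big(p_i(x)-rq_i(x)\big)_+\qquad\text{for all }m\ge N.
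\end{equation}
\end{lemma}

\begin{proof}
We suppress the argument $x$. Put
\[
\xi_{i+1}=\log(1+b/r)\,\one\{X_{i+1}\le x\}-b(1-X_{i+1}/x)_+ .
\]
Given $\cF_i$ and $X_{i+1}\le x$, the variable $1-X_{i+1}/x$ has a log-concave density with mean $q_i/p_i$. By Lemma~\ref{lem:comp}(b),
\[
\E[e^{\xi_{i+1}}\mid\cF_i]\le1-p_i+p_i\frac{1+b/r}{1+bq_i/p_i}
=1+\frac{(b/r)(p_i-rq_i)}{1+bq_i/p_i}\le\exp\Big\{\frac br(p_i-rq_i)_+\Big\}.
\]
Apply Ville's inequality, and use $\log(1+b/r)\ge b/(r+b)$. With probability at least $1-e^{-b/2}$, for all $m$,
\[
\frac{S_m-S_N}{r+b}-(G_m-G_N)-\frac1r\sum_{i=N}^{m-1}(p_i-rq_i)_+\le\frac12 .
\]
Since $S_N/(r+b)\le1/2$ and $G_N\ge1$, this implies \eqref{eq:exp}.
\end{proof}

The observation at $0$ has absorbed the additive error, which is why \eqref{eq:exp} has no constant term. We now consider the first time that $\hp_m(0)$ crosses a deterministic barrier. At that time the first linear piece of $\hp_m$ is too steep to have been produced by draws from the earlier fits. The idea of treating the NPMLE locally as a log-linear fit appears in \cite[Section 5]{DR}.

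\begin{lemma}[Oscillation of the log-density]\label{lem:osc}
Let $\Lambda_n=\max_K\hp_n-\min_K\hp_n$. Almost surely, $\Lambda_n=O(\log n\log\log n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:env}, concavity and symmetry, it is enough to bound $-\hp_n(0)$. Let $k_0$ be an integer, sufficiently large in terms of $N$. Put
\[
\gamma(t)=200\,t\log t,\qquad \Gamma_m=\gamma(k_0+\log_2m).
\]
Consider the event that \eqref{eq:exp} holds for every integer $k>k_0$, with $b=20\log k$, for all integers $r\in[2N,k^2]$ and all points of the grid
\[
\mathcal X_k=\{e^{-j/k^4}:j=0,1,\dots,k^6\}.
\]
Its complement has probability at most $\sum_{k>k_0}(k^6+1)k^2k^{-10}\le2/k_0$. We show that on this event
\begin{equation}\label{eq:barrier}
m\hf_m(0)\ge e^{-\Gamma_m}\qquad\text{for all }m\ge N.
\end{equation}
Letting $k_0\to\infty$ then proves the lemma.

Suppose that $m$ is the first index at which \eqref{eq:barrier} fails. Let $k=\lceil k_0+\log_2m\rceil$, $b=20\log k$ and $s=10b$. Then $m\le2^k$ and $\gamma(k-1)\le\Gamma_m\le\gamma(k)$. Since $\gamma'(t)=200(1+\log t)\ge s$ for $t\ge k-2$,
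\begin{equation}\label{eq:gap}
\Gamma_m-\Gamma_i\ge s\qquad(i\le m/2).
\end{equation}

\emph{Step 1: the first knot.} Let $[0,\tau]$ be the largest initial interval on which $\hp_m$ is affine, and write $\hf_m(y)=\hf_m(0)e^{zy/\tau}$ there. Both $\Delta(y)=\pm(\tau-y)_+$ are admissible in \eqref{eq:key}. Hence
\begin{equation}\label{eq:knot}
G_m(\tau)=mq_m(\tau)=m\tau\hf_m(0)J(z).
\end{equation}
The function $x\mapsto\int(x-y)_+\,d(F_m-\hF_m)(y)$ is non-negative on $\R$ and vanishes at $\tau$. Its right derivative at $\tau$ is therefore non-negative, that is, $F_m(\tau)\ge\hF_m(\tau)$. Consequently
\begin{equation}\label{eq:steep}
S_m(\tau)\ge m\tau\hf_m(0)\,(1+zJ(z))\ge zG_m(\tau).
\end{equation}

\emph{Step 2: moving to the grid.} By \eqref{eq:G}, \eqref{eq:knot} and Lemma~\ref{lem:env}, $1\le m\tau\|\hf_m\|_\infty\le\tau m^C$. So $\tau\ge m^{-C}\ge e^{-k^2}$. Let $x$ be the smallest point of $\mathcal X_k$ with $x\ge\tau$; then $1-\tau/x\le k^{-4}$. Define $w$ by
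\begin{equation}\label{eq:w}
J(w)=e^{\Gamma_m}G_m(x)/x .
\end{equation}
The right side lies between $e^{\Gamma_m}$ and $m^Ce^{\Gamma_m}$. By \eqref{eq:J}, $\Gamma_m\le w\le3\Gamma_m+Ck\le k^2$. We claim that
\begin{equation}\label{eq:many}
S_m(x)\ge(w-4)\,G_m(x).
\end{equation}
For $0\le y\le x$ we have $(1-y/x)-(1-y/\tau)_+\le1-\tau/x$, and so
\[
G_m(x)\le G_m(\tau)+k^{-4}S_m(x).
\]
If $G_m(x)>2G_m(\tau)$, this gives $S_m(x)\ge k^4G_m(x)/2$, which implies \eqref{eq:many}. Otherwise, \eqref{eq:knot}, \eqref{eq:w} and the failure of \eqref{eq:barrier} give $J(w)<2J(z)$. Then $z>0$, and $z\ge w-3$ by \eqref{eq:J}. Using \eqref{eq:steep} and $w\le k^2$,
\[
G_m(x)\le S_m(x)\Big(\frac1{w-3}+\frac1{k^4}\Big)\le\frac{S_m(x)}{w-4}.
\]
This proves the claim.

\emph{Step 3: the earlier fits.} For $N\le i<m$ let $g(u)=ix\hf_i(xu)$, $0\le u\le1$. Then $\int g=ip_i(x)$ and $\int(1-u)g=iq_i(x)$. Since \eqref{eq:barrier} holds at time $i$, we have $g(0)\ge xe^{-\Gamma_i}$. By \eqref{eq:G} and \eqref{eq:w},
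\[
\int_0^1(1-u)g(u)\,du\le G_m(x)\le g(0)\,e^{\Gamma_i-\Gamma_m}J(w).
\]
Lemma~\ref{lem:comp}(a) gives $p_i(x)\le(w+2)q_i(x)$. If $i\le m/2$, then $e^{\Gamma_i-\Gamma_m}J(w)\le J(w-s)$ by \eqref{eq:J} and \eqref{eq:gap}, so the same lemma gives $p_i(x)\le(w-s+2)q_i(x)$.

Take $r=\lceil w-s+2\rceil$. As $k_0$ is large, $\max(2N,s)\le r\le k^2$. The terms of the sum in \eqref{eq:exp} vanish for $i\le m/2$. Each remaining term is at most $sq_i(x)\le sG_m(x)/i$, and $\sum_{m/2<i<m}1/i\le\log2$. Combining \eqref{eq:exp} with \eqref{eq:many},
\[
\frac{w-4}{r+b}-1\le\frac{s\log2}{r}.
\]
However, $w>r+s-3$ and $7\le b=s/10\le r/10$. The left side therefore exceeds
\[
\frac{s-7-b}{r+b}\ge\frac{0.8\,s}{1.1\,r}>\frac{s\log2}{r}.
\]
This contradiction proves \eqref{eq:barrier}.
\end{proof}

We can now prove the main result. The bound in Lemma~\ref{lem:osc} is only just strong enough, since the argument ends with the divergence of the harmonic series.

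\begin{theorem}[Where the log-density converges]\label{thm:main}
Let $d=1$, and let the data be any numbers with $X_{(1)}<X_{(N)}$. The following hold almost surely.
\begin{enumerate}
\item[(a)] $\{f_\infty>0\}=(X_{(1)},X_{(N)})$.
\item[(b)] For a non-empty set $S\subset[X_{(1)},X_{(N)}]$, we have $\sup_S|\hp_n-\phi_\infty|\to0$ if and only if the closure of $S$ contains neither end point. In that case the supremum is $O(n^{-2/9}(\log n)^{1/3})$.
\item[(c)] The density $f_\infty$ is continuous on $\R$, and $\hf_n\to f_\infty$ uniformly on $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in[0,1]$ and $0<\theta<1$, concavity gives $\hp_n((1-\theta)y)\ge\hp_n(y)-\theta\Lambda_n$. Integrating the corresponding inequality for $\hf_n$ over $[0,x]$,
\begin{equation}\label{eq:shift}
\hF_n((1-\theta)x)\ge(1-\theta)e^{-\theta\Lambda_n}\hF_n(x).
\end{equation}
Fix a path on which Theorems~\ref{thm:hell} and~\ref{thm:vertex} and Lemma~\ref{lem:osc} hold. For large $n$,
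\[
\sup_x|\hF_n(x)-F_\infty(x)|\le h(\hf_n,f_\infty)\le n^{-1/4}.
\]
Let $\epsilon_j=2^{-2^j}$, and define $x_j$ by $F_\infty(x_j)=\epsilon_j$. Take $n=\epsilon_j^{-8}$, so that $n^{-1/4}=\epsilon_j^2$. By Lemma~\ref{lem:osc}, there is $A\ge1$ such that $\Lambda_n\le Aj\log(1/\epsilon_j)$ for all large $j$. With $\theta=1/(2Aj)$, inequality \eqref{eq:shift} gives, for large $j$,
\[
F_\infty((1-\theta)x_j)\ge\tfrac12\epsilon_j^{1/2}(\epsilon_j-\epsilon_j^2)-\epsilon_j^2>\epsilon_j^2=\epsilon_{j+1}.
\]
Thus $x_{j+1}\le(1-1/(2Aj))x_j$ for all large $j$, and $x_j\to0$. It follows that $F_\infty(x)>0$ for every $x>0$. By symmetry, $F_\infty(x)<1$ for every $x<1$. The set $\{f_\infty>0\}$ is an interval, so it contains $(0,1)$. By Theorem~\ref{thm:vertex} it contains neither end point. This proves (a).

The density $f_\infty$ is continuous on $(0,1)$, and it is upper semicontinuous and zero at $0$ and $1$. It is therefore continuous on $\R$, and (c) follows from Theorem~\ref{thm:known}(b). If the closure of $S$ avoids the end points, (b) follows from (a) and Theorem~\ref{thm:hell}. Otherwise $\phi_\infty$ is unbounded below on $S$ while $\hp_n$ is bounded, so the supremum is infinite for every $n$.
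\end{proof}

The next theorem shows that Lemma~\ref{lem:osc} is sharp up to the factor $\log\log n$. The mechanism is that gaps next to an end point keep occurring by chance, and each one has a lasting effect on the later fits.

\begin{theorem}[Rates at the end points]\label{thm:ends}
Let $d=1$. There is $\alpha>0$, depending only on the multiplicities of $X_{(1)}$ and $X_{(N)}$ in the data, such that almost surely $f_\infty$ is $\alpha$-H\"older continuous on $\R$ and
\[
\sup_{\R}|\hf_n-f_\infty|=O(n^{-\alpha}).
\]
At each end point $v$, almost surely,
\[
\liminf_{n\to\infty}\frac{-\hp_n(v)}{\log n}\ge\alpha,\qquad
\limsup_{n\to\infty}\frac{-\hp_n(v)}{\log n\,\log\log n}<\infty .
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be the multiplicity of $0$. Fix an integer $A\ge2$ and let $\zeta$ be the first $m\ge N$ with $\|\hf_m\|_\infty>A$. By Theorem~\ref{thm:hell}, almost surely $\zeta=\infty$ for some $A$. Define
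\[
D_m(x)=\frac{G_m(x)}{mx},\qquad U_m=\min_{0<x\le1/A}D_m(x),\qquad W_m=D_m(Z_m)=\frac{\kappa}{mZ_m},
\]
where $Z_m$ is the smaller of $1/A$ and the least positive point of $X_{1:m}$. Then $0<U_m\le W_m$. Since $D_m$ decreases on $(0,Z_m]$, the minimum is attained; its smallest minimizer $x_m$ satisfies $x_m\ge Z_m$. By \eqref{eq:cx}, $D_m(x)$ is a supermartingale for each $x$.

If $m<\zeta$ and $x\le1/A$, then $\hF_m(x/2)\le1/2$. The function $-\log(1-\hF_m)$ is convex and vanishes at $0$, and $\hF_m(x/2)\le2q_m(x)\le2xD_m(x)$. Hence
\begin{equation}\label{eq:haz}
\hF_m(y)\le\frac{4y}{x}\hF_m(x/2)\le8yD_m(x)\qquad(m<\zeta,\ 0\le y\le x/2,\ x\le1/A).
\end{equation}

\emph{Step 1: one block of draws.} Let $R\ge2$ be an integer, to be chosen. Condition on $\cF_n$ and suppose $\zeta>n$. Write $u=U_n$, $w=W_n$ and $D_m=D_m(x_n)$, and put
\[
\widetilde U=U_{Rn}\one\{\zeta>Rn\},\qquad\widetilde W=W_{Rn}\one\{\zeta>Rn\}.
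\]
Then $\E\widetilde U\le\E D_{Rn}\le u$. For $t\ge2w/R$, the point $y=\kappa/(Rnt)$ is at most $Z_n/2\le x_n/2$. The event $\widetilde W>t$ requires $X_{m+1}<y$ for some $m$ with $n\le m<\min(\zeta,Rn)$. By \eqref{eq:haz}, its probability is at most $8Rnyu=8\kappa u/t$. Integrating this tail bound,
\begin{equation}\label{eq:W}
\E\sqrt{\widetilde W}\le\sqrt{2w/R}+2\sqrt{8\kappa u}.
\end{equation}

Suppose next that $w\le Ru/8$, and take $t=u/4$ in the definition of $y$. For $n\le m\le Rn$ let
\[
M_m=\one\{X_i>y\text{ for }n<i\le m\}\exp\{-16y(Rn-m)D_m\}.
\]
For $m<\zeta$ we have $\hF_m(y)\le1/2$, so $1-\hF_m(y)\ge e^{-16yD_m}$ by \eqref{eq:haz}. Also $D_{m+1}$ is a non-increasing function of $X_{m+1}$, so $\E[D_{m+1}\mid\cF_m,X_{m+1}>y]\le D_m$. By Jensen's inequality, $M$ stopped at $\min(\zeta,Rn)$ is a submartingale. It is bounded by its indicator factor. The probability that no new point falls in $[0,y]$ up to that time is thus at least
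\[
M_n\ge e^{-16Rnyu}=e^{-64\kappa}=:\pi .
\]
On this event $\widetilde U\le\widetilde W\le u/4$. Since $\sqrt a\le(1+a)/2-\one\{a\le1/4\}/8$ for $a\ge0$, we obtain $\E\sqrt{\widetilde U}\le(1-\pi/8)\sqrt u$. If instead $w>Ru/8$, we have $\E\sqrt{\widetilde U}\le\sqrt u\le\sqrt{8w/R}$. In both cases
\begin{equation}\label{eq:Ustep}
\E\sqrt{\widetilde U}\le(1-\pi/8)\sqrt u+\sqrt{w/R}.
\end{equation}
Choose $\eta=\pi/(32\sqrt{8\kappa})$ and $R=\lceil16/\eta^2\rceil$. Then \eqref{eq:W} and \eqref{eq:Ustep} give
\begin{equation}\label{eq:contract}
\E\Big[\sqrt{\widetilde U}+\eta\sqrt{\widetilde W}\Big]\le(1-\pi/16)\big(\sqrt u+\eta\sqrt w\big).
\end{equation}

\emph{Step 2: decay of $f_\infty$.} Let $n_j=NR^j$, and choose $\beta>0$ with $R^\beta(1-\pi/16)<1$. This choice depends only on $\kappa$. Iterate \eqref{eq:contract}, and apply Markov's inequality and the Borel--Cantelli lemma. Almost surely on $\{\zeta=\infty\}$, we get $U_{n_j}\le n_j^{-2\beta}$ for all large $j$.

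If $U_n\le n^{-2\beta}\le1/2$, then $G_n\ge1$ implies $x_n\ge1/(nU_n)\ge2/n$. On this event, \eqref{eq:haz} and Fatou's lemma give
\[
\E\big[F_\infty(1/n)\one\{\zeta=\infty\}\mid\cF_n\big]\le\frac8n\liminf_m\E[D_m(x_n)\mid\cF_n]\le8n^{-1-2\beta}.
\]
A second application of the Borel--Cantelli lemma shows that $F_\infty(1/n_j)\le n_j^{-1-\beta}$ for all large $j$, almost surely on $\{\zeta=\infty\}$. Taking the union over $A$, we have $F_\infty(y)=O(y^{1+\beta})$ almost surely as $y\downarrow0$. The density $f_\infty$ is non-decreasing near $0$, so $f_\infty(y)\le F_\infty(2y)/y=O(y^\beta)$. The same argument applies at $1$, and we keep the smaller of the two exponents.

\emph{Step 3: the uniform rate.} For $\delta\le1/4$, concavity gives $|\hp_n'|\le\Lambda_n/\delta$ on $I_\delta=[\delta,1-\delta]$. So $\hf_n$ has Lipschitz constant $O(\Lambda_n/\delta)$ there. A function $g$ with Lipschitz constant $\lambda$ on $I_\delta$ satisfies $\sup_{I_\delta}|g|\le C(\|g\|_1+\sqrt{\lambda\|g\|_1})$. By Theorem~\ref{thm:hell}, $\|\hf_n-\hf_{2n}\|_1=O(n^{-1/3}\sqrt{\log n})$. Together with Lemma~\ref{lem:osc}, this gives
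\[
\sup_{I_\delta}|\hf_n-\hf_{2n}|=O(\delta^{-1/2}n^{-1/7}),
\]
uniformly in $\delta$. Summing over $n,2n,4n,\dots$ gives the same bound for $\hf_n-f_\infty$.

Take $\delta=n^{-1/7}$, so that the bound is $O(n^{-1/14})$. For large $n$ we have $\hf_n(\delta)<\hf_n(1/2)$, so $\hf_n$ is non-decreasing on $[0,\delta]$. By Step 2, both $\hf_n$ and $f_\infty$ are then $O(n^{-\alpha'})$ on $[0,\delta]$, where $\alpha'=\min(\beta/7,1/14)$. The same holds on $[1-\delta,1]$. Hence $\sup_{\R}|\hf_n-f_\infty|=O(n^{-\alpha'})$.

The function that equals $\hf_n$ on $I_\delta$, and is extended continuously by constants, is also within $O(n^{-\alpha'})$ of $f_\infty$. Its Lipschitz constant is $O(n)$. So $|f_\infty(x)-f_\infty(y)|=O(n^{-\alpha'}+n|x-y|)$, and optimizing over $n$ gives H\"older continuity with exponent $\alpha=\alpha'/(1+\alpha')$. Finally, $f_\infty(v)=0$ gives $\hf_n(v)=O(n^{-\alpha})$, and the upper bound on $-\hp_n(v)$ is Lemma~\ref{lem:osc}.
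\end{proof}

\subsection{Asymptotic exchangeability}
\label{sec:exch}

Theorem~4 of \cite{CW} obtains asymptotic exchangeability, in the sense of \cite{Ald}, under the compactness assumption. We remove the assumption and add a rate, again for general $d$.

\begin{theorem}[Asymptotic exchangeability with a rate]\label{thm:exch}
Let $Y_1,Y_2,\dots$ be conditionally independent with density $f_\infty$, given $f_\infty$. For all $n\ge N$ and $k\ge1$, the total variation distance between the laws of $X_{n+1:n+k}$ and $Y_{1:k}$ is at most $Ck\sqrt{\rho_n/n}$.
\end{theorem}

\begin{proof}
Total variation distance is bounded by $h$. Integrating \eqref{eq:tail} gives $\E\sup_{m\ge n}h(\hf_m,\hf_n)\le C\sqrt{\rho_n/n}$. Given $\cF_n$, replace the predictives $\hf_{n+k-1},\dots,\hf_{n+1}$ by $\hf_n$, one at a time and starting from the last. This shows that the law of $X_{n+1:n+k}$ is within $\sum_{j<k}\E h(\hf_{n+j},\hf_n)$ of the mixture $\E\hF_n^{\otimes k}$. The law $\E F_\infty^{\otimes k}$ of $Y_{1:k}$ is within $k\,\E h(f_\infty,\hf_n)$ of the same mixture.
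\end{proof}

\section{Illustrations}
\label{sec:illus}

\subsection{Stopping the algorithm}

It is suggested in \cite{CW} that convergence be monitored through $\sup|\hp_{n+1}-\hp_n|$. By Theorem~\ref{thm:vertex}, $\sup_{m\ge n}\sup_K|\hp_m-\hp_n|=\infty$ for every $n$, so small increments do not indicate closeness to a limit in this metric. Inequality \eqref{eq:tail} provides an alternative. On the line, a run stopped at $n$ points has squared Hellinger error at most $C(n^{-2/3}\log n+t/n)$ with probability at least $1-e^{-t}$, whatever the data.

\subsection{Exponential data}

Suppose the data are a sample from an exponential density $f_0$, one of the models simulated in \cite{CW}. The NPMLE is consistent in Hellinger distance \cite{CS}. By \eqref{eq:tail} with $n=N$, so is the posterior. However, every posterior draw is continuous and vanishes at $X_{(1)}$. Hence
\[
\sup_{x>0}|f_\infty(x)-f_0(x)|\ge f_0(X_{(1)})\longrightarrow f_0(0)>0,
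\]
and the posterior is inconsistent in the sup norm. Its pointwise credible interval at $X_{(1)}$ is $\{0\}$, so any positive width seen there in a simulation comes from stopping early. In contrast, the prior of \cite{MRS} produces log-densities that are bounded on their supporting interval.

\section{Summary and discussion}
\label{sec:disc}

The log-concave martingale posterior exists for every data set with a full-dimensional convex hull, although the NPMLEs almost surely leave every set of log-densities that is compact in the sup metric. On the real line, each posterior draw is positive exactly on the open range of the data and is H\"older continuous. The log-densities converge locally uniformly on that range, and the densities converge uniformly.

Three questions are not settled here. First, for $d\ge2$ we do not know whether $f_\infty$ is positive throughout the interior of $K$; the proof of Lemma~\ref{lem:osc} relies on the first knot of a univariate fit. Second, the two bounds on $-\hp_n(v)$ in Theorem~\ref{thm:ends} differ by a factor $\log\log n$. Third, we do not claim that the exponents in Theorems~\ref{thm:hell}, \ref{thm:main} and~\ref{thm:ends} are optimal.

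\end{document}
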